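# UNDECIDABILITY OF THE SECOND-ORDER NECESSARY CONDITION FOR OPTIMAL CONTROL PROBLEMS WITH A STATE CONSTRAINT OF ORDER AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic control problems on a fixed interval, with constant coefficients, an indefinite cost, linear end conditions, a polyhedral control set and one regular state constraint of order $q$. The strengthened Legendre condition and the Slater condition are assumed. For each $q\ge 3$, no algorithm decides from rational data whether the second-order necessary condition holds, and no effective sequence of necessary conditions characterizes local minima. For $q\le 2$, a trajectory which is minimal to every finite order is a local minimum; this fails for each $q\geq 3$. For $q\le2$ and rational data, local minimality of a rational polynomial trajectory is decidable relative to the theory of the real field with restricted exponential and sine.

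## 1. Introduction

The subject of this paper is the following problem, called problem (LQ). Among the pairs $z=(x,u)$, where $x:[0,1]\to\mathbb R^n$ is absolutely continuous and $u\in L^r_\infty([0,1])$, minimize

$$J(z)=\int_0^1\Phi(x(t),u(t))\,dt \tag{1.1}$$

under the constraints

$$\dot x(t)=Ax(t)+Bu(t)\quad\text{a.e.}, \tag{1.2}$$

$$G_0x(0)+G_1x(1)=\gamma, \tag{1.3}$$

$$u(t)\in\Omega\quad\text{a.e.}, \tag{1.4}$$

$$y(t):=cx(t)\ge0\quad\text{for all }t. \tag{1.5}$$

Here $\Phi$ is a quadratic form, not necessarily convex, the matrices and the row vector $c$ are constant, and $\Omega$ is a convex polyhedron. The *order* $q$ of (1.5) is the number of times $y$ must be differentiated before the control appears. We treat only *regular* problems (Definition 2.1). In these, the strengthened Legendre and Slater conditions hold, and $y^{(q)}$ depends on an unconstrained control.

Kawasaki [11] found that infinitely many inequality constraints add an extra term to the second-order necessary condition. Maruyama [14] computed this term for state constraints, and Páles and Zeidan [17] treated more general constraints. Quadratic growth was later characterized under assumptions on the contact set [1], [2], and abstractly by a curvature functional [3]. For the cases which second-order conditions leave open, there are necessary conditions of every order [8], [10].

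Two questions underlie this work. Can the conditions be checked? Do conditions of sufficiently high order detect every trajectory which is not a local minimum? For a quadratic program with finitely many constraints, the second-order condition characterizes local minima, and it is decidable, although checking it is NP-hard [16]. Our purpose is to show that for (LQ) the answers depend on $q$.

* For each $q\ge3$, the second-order necessary condition of [14] is undecidable for regular problems with rational data, even at the trajectory $z=0$ (Theorem 4.1).
* For each $q\ge3$, local minimality in such problems is $\Sigma^0_2$-hard, even among trajectories which are minimal to every finite order (Theorem 4.2). Hence no effective sequence of necessary conditions is complete (Corollary 4.1).
* For regular problems with $q\le2$, minimality to every finite order implies local minimality. For rational data and a rational polynomial trajectory, local minimality is decidable relative to the theory of the real field with restricted exponential and sine (Theorem 5.1).

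Undecidability is known for constrained linear systems in discrete time over an unbounded horizon [7], [12]. For reachability in continuous time, see [4]. We know of no earlier undecidability result for a linear-quadratic problem on a bounded interval. Our proof uses the chattering arcs found by Robbins [19]; see also [5]. The idea of encoding Diophantine equations through an oscillating function goes back to Richardson [18]. Here the oscillation is absent from the data and is produced by the state constraint.

Section 2 contains definitions and quoted results. In section 3 we construct a functional which vanishes exactly on the multiples of a chattering arc, and an integral which counts the contact points of this arc. Section 4 treats $q\ge3$ and section 5 treats $q\le2$.

## 2. Regular Problems and the Second-Order Necessary Condition

We write $f_\pm=\max(\pm f,0)$, $\mathbb N=\{0,1,\dots\}$ and $\|z\|=\|x\|_\infty+\|u\|_\infty$. On solutions of (1.2) this norm is equivalent to that of [14]. An asterisk denotes transposition, and $C$ denotes positive constants which may change from line to line.

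**DEFINITION 2.1.** The problem (LQ) is *regular of order $q$* if the following hold.

(i) $\Phi_{uu}$ is positive definite.

(ii) $\Omega=\mathbb R\times\Omega'$, $cA^jB=0$ for $0\le j<q-1$, and the first entry of $cA^{q-1}B$ is not zero.

(iii) The left side of (1.3) is surjective as a linear map on the solutions of (1.2). Some feasible pair has $y>0$ on $[0,1]$ and a control with values in a compact subset of $\operatorname{int}\Omega$.

The problem is *rational* if all its data are rational. It is *homogeneous* if $\gamma=0$ and $\Omega$ is a cone.

**DEFINITION 2.2.** A feasible pair $z_0$ is a *local minimum* if $J(z)\ge J(z_0)$ for all feasible $z$ near $z_0$. It is *minimal to every order* if for each $N$ it has a neighbourhood in which all feasible $z$ satisfy

$$J(z)\ge J(z_0)-\|z-z_0\|^N .$$

We recall the condition of [14], with (1.3) in place of fixed end points. A solution $z_1=(x_1,u_1)$ of (1.2) is a *critical direction* at $z_0=(x_0,u_0)$ if it satisfies (1.3) with right side zero, $DJ(z_0)z_1\le0$, $cx_1\ge0$ wherever $cx_0=0$, and $u_0+su_1$ satisfies (1.4) for some $s>0$.

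**CONDITION (M).** For every critical direction $z_1$ there are multipliers satisfying the first-order and complementarity conditions, with cost multiplier $1$, such that

$$2J(z_1)+2\int_0^1E(t;z_0,z_1)\,d\Psi(t)\ge0. \tag{2.1}$$

Here $\Psi\ge0$ is the multiplier of (1.5) and $E$ is Kawasaki's envelope function [14, Definition 3.2]. We need only one property of $E$: if $cx_0\equiv0$, then $E$ takes only the values $0$ and $-\infty$.

**LEMMA 2.1.** *For a regular homogeneous problem the following are equivalent:* (a) *Condition* (M) *holds at $0$;* (b) *$J\ge0$ on the feasible set;* (c) *$0$ is a local minimum.*

PROOF. The critical directions at $0$ are exactly the feasible pairs. Since $E\le0$, (a) implies (b). Taking the multipliers of all constraints to be zero, we see that (b) implies (a). By homogeneity, (b) and (c) are equivalent. $\square$

Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$.

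**THEOREM 2.1** ([15], [21]). *There is a polynomial $U$ with integer coefficients such that $n_1\in W_m$ if and only if $U(m,n_1,n_3,\dots,n_k)=0$ for some $n_3,\dots,n_k\in\mathbb N$. The set $\{m\mid W_m=\emptyset\}$ is undecidable. The set $\{m\mid W_m\text{ is finite}\}$ is $\Sigma_2^0$-complete; in particular, its complement cannot be enumerated with an oracle for the halting problem.*

We put

$$D_m(X_1,\dots,X_k)=U(m,X_1,X_3,\dots,X_k)^2+(X_2-X_1^2)^2. \tag{2.2}$$

Let $\mathbb R^{RE}$ be the ordered real field together with the restrictions of $\exp$ and $\sin$ to $[0,1]$.

**THEOREM 2.2** ([6]). *Let $f:(0,1)\to\mathbb R$ be definable in $\mathbb R^{RE}$ with parameters. If $f(s)=O(s^N)$ as $s\downarrow0$ for every $N$, then $f(s)=0$ for small $s$.*

## 3. A Functional Vanishing on a Chattering Arc

In sections 3 and 4 we fix $q\ge3$. For $q=3$ the arc in the next lemma is that of Robbins [19]. We give a proof for all $q\ge 3$, including the arithmetic properties which we need.

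**LEMMA 3.1.** *There are algebraic numbers $0<\lambda<\tau<1$ and $\kappa>0$, a positive integer $\beta$ and a function $Y\in C^{2q-2}([0,\infty))$ with the following properties.*

(i) *$Y\ge0$, $Y(1)=1$ and $Y(\lambda t)=\lambda^{2q}Y(t)$.*

(ii) *The positive zeros of $Y$ are $t_n=\tau\lambda^{n-1}$, $n\in\mathbb Z$, and $Y''(t_n)=2\kappa t_n^{2q-2}$. Between consecutive zeros, $Y$ is a polynomial with algebraic coefficients.*

(iii) *$\mu_Y=(-1)^qY^{(2q)}+\beta$ is a nonnegative measure carried by $\{t_n\}$, finite on $(0,1]$.*

PROOF. Put $k=2q$. Let $K(s)=e^{-s}(1-e^{-s})^{k-1}/(k-1)!$ for $s\ge0$ and $K(s)=0$ for $s<0$. With $\partial=d/ds$, the distribution $(\partial+1)\cdots(\partial+k)K$ is the Dirac mass at $0$. For $T>0$ and $\omega=2\pi/T$, the function

$$w_T(s)=\sum_{n\in\mathbb Z}K(s+nT)=\frac1T\sum_{n\in\mathbb Z}\frac{e^{in\omega s}}{(1+in\omega)\cdots(k+in\omega)} \tag{3.1}$$

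is $T$-periodic and of class $C^{k-2}$. On $[0,T]$,

$$w_T(s)=\frac1{(k-1)!}\sum_{j=1}^k(-1)^{j-1}\binom{k-1}{j-1}\frac{e^{-js}}{1-e^{-jT}}. \tag{3.2}$$

We first show that $w_T'$ has exactly two zeros per period, both simple. Otherwise Rolle's theorem, applied to $e^{ks}w_T'$, gives three distinct zeros of $(\partial+k)w_T'$ per period. By repetition, the continuous function $f=(\partial+4)\cdots(\partial+k)w_T'$ has three zeros per period. The integral of $e^{3s}(\partial+3)f$ between any two of them vanishes. By (3.2), $(\partial+3)f$ is on $(0,T)$ a nontrivial combination of $e^{-s}$ and $e^{-2s}$. It therefore has isolated zeros and at most two changes of sign per period, a contradiction.

Thus $w_T$ has one maximum and one minimum per period. They are nondegenerate and depend continuously on $T$. In the variable $\vartheta=\omega s$, let $(m-h,m+h)$ be the arc on which $w_T$ increases, where $0<h<\pi$. Then

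$$\int_0^Tw_T'(s)\{\cos(\omega s-m)-\cos h\}\,ds>0 .$$

The first harmonic of $w_T$ is a positive multiple of $\cos(\vartheta-\varphi)$, where $\varphi=\sum_{j=1}^k\arctan(\omega/j)$. So the inequality says that $\sin(\varphi-m)>0$. We choose the representative $m\in(\varphi-\pi,\varphi)$, which is continuous in $T$.

As $T\to\infty$ we have $\varphi\to0$, so $m\pm h<2\pi$ for large $T$. As $T\to0$ we have $\varphi\to q\pi$, and (3.1) shows that $T\omega^kw_T$, minus its mean, converges uniformly to

$$2(-1)^q\sum_{n\ge1}n^{-k}\cos n\vartheta .$$

The last sum is strictly decreasing on $[0,\pi]$, since $|\sin n\vartheta|\le n\sin\vartheta$ there and $\sum_{n\ge2}n^{2-k}<1$. Hence $m+h\to q\pi$ and $m-h\to(q-1)\pi$. Consequently, for some $T$ we have $m+h=2\pi$ if $q\ge3$ is odd, and $m-h=2\pi$ if $q\ge4$ is even. For this $T$, the function $(-1)^qw_T$ attains its minimum at $0$.

Put $\lambda=e^{-T}$. By (3.2), the equation $w_T'(0)=0$ makes $\lambda$ a zero of a rational function over $\mathbb Q$. This function has a pole at a primitive $k$-th root of unity, so it is not identically zero, and $\lambda$ is algebraic. Define

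$$Y_0(t)=(-1)^qt^k\{w_T(\log t)-w_T(0)\}=(-1)^q\Big\{\sum_{n\in\mathbb Z}\frac{\lambda^n(t-\lambda^n)_+^{k-1}}{(k-1)!}-w_T(0)t^k\Big\}.$$

For $\tau\in(\lambda,1)$ put $Y(t)=Y_0(t/\tau)/Y_0(1/\tau)$ and $\beta=k!\,w_T(0)/(\tau^kY_0(1/\tau))$. The denominator of $\beta$ is a polynomial in $\tau$ with algebraic coefficients. It is positive and tends to $0$ as $\tau\uparrow1$. Hence $\beta$ is a positive integer for some algebraic $\tau$. The two formulas for $Y_0$ now give (i)–(iii). $\square$

The next lemma allows us to produce algebraic constants from rational data.

**DEFINITION 3.1.** A function $\psi(\rho,a)$ is *elementary* if

$$\psi(\rho,a)=Q(\rho,a)+\int_0^1\{(g_1)_+^2+(g_2)_+^2\}\,dt,$$

where $Q$ is a rational quadratic form and $g_1,g_2$ are linear forms in $(\rho,a)$ with coefficients in $\mathbb Q[t]$.

**LEMMA 3.2.** *Let $\theta$ be a real algebraic number and let $\alpha_0,\alpha_1\in\mathbb Q(\theta)$. There is an elementary $\psi$ such that*

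$$\psi(\rho,a)\ge\alpha_0\rho^2+\alpha_1\rho(a-\theta\rho)+(a-\theta\rho)^2\qquad(\rho\ge0,\ a\in\mathbb R), \tag{3.3}$$

*with equality when $a=\theta\rho$.*

PROOF. After replacing $a$ by $(a-r_1\rho)/r_2$, with rational $r_1$ and rational $r_2\in(0,1]$, we may assume that $\theta\in(0,1)$ and that its minimal polynomial $p_\theta$ has no other zero in $[0,1]$. Since $p_\theta'(\theta)\ne0$, there is $f_0\in\mathbb Q[t]$ with $f_0(\theta)=\alpha_0$ and $f_0'(\theta)=\alpha_1$. The function

$$\{\alpha_0+\alpha_1(t-\theta)+2(t-\theta)^2-f_0(t)\}/p_\theta(t)^2$$

is smooth on $[0,1]$. Approximate it closely in $C^2$ by $f_1\in\mathbb Q[t]$. Then $f=f_0+p_\theta^2f_1$ satisfies $f(\theta)=\alpha_0$, $f'(\theta)=\alpha_1$ and $f''\ge2$ on $[0,1]$.

Put $h_1=1+f'''/8$ and $h_2=1-f'''/8$, and take $g_1=(a-\rho t)h_1(t)$, $g_2=(\rho t-a)h_2(t)$ if $h_1,h_2$ are positive on $[0,1]$. In general we use $h_{1,2}=M\pm f'''/(8M)$, with an integer $M$ so large that both are positive. For $\rho=1$ and $0<a<1$, the integral in Definition 3.1 has third derivative $2h_1(a)^2-2h_2(a)^2=f'''(a)$. We can therefore choose $Q$ so that $\psi(1,\cdot)=f$ on $[0,1]$.

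The function $\psi(1,\cdot)$ is of class $C^2$ on $\mathbb R$, and its second derivative is constant on each side of $[0,1]$. So this derivative is at least $2$ everywhere. This proves (3.3) for $\rho=1$. The general case follows by homogeneity and continuity. $\square$

**THEOREM 3.1.** *There are a real algebraic $\theta$ with $\sqrt\kappa\in\mathbb Q(\theta)$, elementary functions $\psi_0,\dots,\psi_{q-1}$ and a rational $c_0>0$ with the following property. For $y\in W^{q,\infty}(0,1)$ and $a\in\mathbb R$, put $\rho=y(1)$ and*

$$J_0(y,a)=\int_0^1\Big\{\frac12(y^{(q)})^2+\beta\rho y\Big\}dt+\psi_0(\rho,a)+\sum_{j=1}^{q-1}\psi_j\big(\rho,a+y^{(j)}(1)\big). \tag{3.4}$$

*Then $J_0(\rho Y,\theta\rho)=0$ for all $\rho\ge0$, and*

$$J_0(y,a)\ge c_0\{\|y-\rho Y\|_2^2+(a-\theta\rho)^2\}\quad\text{whenever }y\ge0. \tag{3.5}$$

PROOF. Put $\tilde y=y-\rho Y$, so that $\tilde y(1)=0$. Expand the integral in (3.4) at $\rho Y$ and integrate by parts. There are no boundary terms at $0$, because $Y^{(j)}(t)=O(t^{2q-j})$ for $j<2q$. Since $\int Y\,d\mu_Y=0$, the integral equals

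$$R\rho^2+\rho\sum_{j=1}^{q-1}b_j\tilde y^{(j)}(1)+\rho\int_0^1y\,d\mu_Y+\frac12\|\tilde y^{(q)}\|_2^2. \tag{3.6}$$

Here the numbers $b_j=\pm Y^{(2q-1-j)}(1)$ are algebraic. So is $R=\int_0^1\{\frac12(Y^{(q)})^2+\beta Y\}dt$, as one sees by summing a geometric series.

Let $F$ be the number field generated by $R$, $\sqrt\kappa$, the $b_j$ and the $Y^{(j)}(1)$. The elements which do not generate $F$ lie in finitely many proper $\mathbb Q$-subspaces. Hence we can choose $\theta$ so that $\theta_0=\theta$ and each $\theta_j=\theta+Y^{(j)}(1)$, $1\le j<q$, generates $F$.

Take $\psi_j$ from Lemma 3.2 for $\theta_j$, with $(\alpha_0,\alpha_1)=(-R,\sum_ib_i)$ for $j=0$ and $(\alpha_0,\alpha_1)=(0,-b_j)$ for $j\ge1$. Put $d=a-\theta\rho$. Then $a+y^{(j)}(1)-\theta_j\rho=d+\tilde y^{(j)}(1)$ for $j\geq 1$. Adding the inequalities (3.3) to (3.6), we get

$$J_0\ge\rho\int_0^1y\,d\mu_Y+\frac12\|\tilde y^{(q)}\|_2^2+d^2+\sum_{j=1}^{q-1}\big(d+\tilde y^{(j)}(1)\big)^2\qquad(\rho\ge0), \tag{3.7}$$

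with equality when $\tilde y=0$ and $d=0$. Taylor's formula at $t=1$ gives (3.5). $\square$

For $0<s\le1$, let $Z(s)$ be the number of zeros of $Y$ in $(s,1]$. Then

$$\lambda^{Z(s)+1}<s<\lambda^{Z(s)-1}. \tag{3.8}$$

For $\delta>0$ put $\varepsilon=\delta^{q+2}$ and

$$N(s,\delta)=\frac{3\sqrt\kappa}{4\varepsilon^3}\int_0^1t^{q-1}\big(\min\{\varepsilon^2-Y(t),\,t-s\}\big)_+dt. \tag{3.9}$$

**LEMMA 3.3.** *There is a rational $\delta_0\in(0,1)$ such that, for $0<\delta<\delta_0$ and $\delta\le s\le1$:*

(i) *at least one of $s$ and $s+\delta^2$ has distance at least $\delta^2/2$ from $\{t_n\}$;*

(ii) *if $s$ has distance at least $\delta^2/2$ from $\{t_n\}$, then $|N(s,\delta)-Z(s)|<\delta/2$.*

PROOF. The zeros larger than $\delta/2$ are at least $\delta/C$ apart. This gives (i).

By Lemma 3.1, $Y(t)\ge C^{-1}t^{2q-2}\operatorname{dist}(t,\{t_n\})^2$. Hence, for small $\delta$, the integrand of (3.9) vanishes outside the intervals $|t-t_n|\le C\delta^3$ with $s<t_n<1$. These intervals are disjoint and lie in $(0,1)$. On each of them $t-s>\varepsilon^2$, and, uniformly in $n$,

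$$Y(t)=\kappa t_n^{2q-2}(t-t_n)^2\big(1+O(\delta^2)\big),\qquad t^{q-1}=t_n^{q-1}\big(1+O(\delta^2)\big).$$

Since $\int_{\mathbb R}(\varepsilon^2-bt^2)_+dt=4\varepsilon^3/(3\sqrt b)$, each interval contributes $1+O(\delta^2)$ to $N(s,\delta)$. There are $Z(s)=O(\log(1/\delta))$ intervals, and (ii) follows. $\square$

## 4. Undecidability for State Constraints of Order at Least Three

The objects constructed in section 3 depend only on $q$. They are fixed constants in all the algorithms below.

**DEFINITION 4.1.** A *circuit* is a finite sequence of operations applied to inputs in $L_2(0,1)$ and to the results of earlier operations. Numbers are regarded as constant functions. The allowed operations are rational linear combinations and

$$f\mapsto\int_0^tf,\qquad f\mapsto\int_0^1f,\qquad f\mapsto f_+ .$$

The last operation is of the form $\int_0^1f$, and its result is the *output*.

Every operation is positively homogeneous and Lipschitz continuous, both in $L_2$ and in $L_\infty$.

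**LEMMA 4.1.** *From $D\in\mathbb Z[X_1,\dots,X_k]$ one can compute a circuit whose inputs are a function $y$ and numbers $a,\rho,\delta,s_1,\dots,s_k$, and whose output $\zeta(\rho,\delta,s)$ at $y=\rho Y$, $a=\theta\rho$ is nonnegative and has the following properties.*

(i) *If $\zeta(1,\delta,s)>0$, then $D$ has a zero $(n_i)\in\mathbb N^k$ such that, for all $i$,*

$$\zeta(1,\delta,s)<s_i,\qquad \tfrac12\lambda^{n_i+1}<s_i<\lambda^{n_i-1}.$$

(ii) *For each zero $(n_i)\in\mathbb N^k$ of $D$ there are $\delta$ and $s$ with $\zeta(1,\delta,s)>0$ and $0<\delta<s_i<\lambda^{n_i-1}$ for all $i$.*

*The number of operations depends only on $q$, $k$ and a bound for the degree of $D$.*

PROOF. Let $\rho=1$. A circuit can form rational constants, the function $t=\int_0^t\rho$, and $\min(f,g)=f-(f-g)_+$. It can form $\int_0^1t^{q-1}f\,dt$, which is a combination of iterated integrals of $f$. For a number $b\in[-1,1]$ it can form

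$$b^2=2\int_0^1\{(b-t)_++(-b-t)_+\}\,dt .$$

By scaling and polarization, it can evaluate any rational polynomial on any prescribed box. Since $\sqrt\kappa$ is a polynomial in $a=\theta$, it can evaluate $\delta^{3q+6}N(s,\delta)$ for $s,\delta\in(0,1]$.

Since $\delta(\log\delta)^j\to0$ as $\delta\downarrow0$ for each $j$, we can compute a positive rational $\delta_D\le\delta_0$ with the following property. If $0<\delta<\delta_D$, $0\le n_i\le1+\log\delta/\log\lambda$ and $|X_i-n_i|\le2\delta$ for all $i$, then $|D(X)-D(n_1,\dots,n_k)|<1/2$. Consider the inequalities

$$0<\delta<\delta_D,\qquad\delta<s_i<1-\delta, \tag{4.1}$$

$$|N(s_i,\delta)-N(s_i+\delta^2,\delta)|<\delta,\qquad\big|D\big(N(s_1,\delta),\dots,N(s_k,\delta)\big)\big|<\tfrac12. \tag{4.2}$$

Multiply (4.2) by suitable powers of $\delta$, and write all the inequalities in the form $f_j>0$, with $f_1=\delta$. A circuit evaluates the $f_j$ coming from (4.1) everywhere, and the others whenever (4.1) holds. Let its output be $\zeta=(\min_jf_j)_+$. Then $\zeta>0$ exactly when (4.1) and (4.2) hold, and in this case $\zeta\le\delta<s_i$.

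Suppose that $\zeta>0$. By Lemma 3.3(i), choose $s_i'\in\{s_i,s_i+\delta^2\}$ at distance at least $\delta^2/2$ from the zeros of $Y$, and put $n_i=Z(s_i')$. Then $|N(s_i,\delta)-n_i|\le2\delta$. By (3.8) and the choice of $\delta_D$, the integer $D(n_1,\dots,n_k)$ has absolute value less than $1$, so it is zero. Since $s_i\le s_i'\le2s_i$, (3.8) gives (i).

Conversely, given a zero $(n_i)$, choose $s_i\in(0,1)$ with $Y(s_i)>0$ and $Z(s_i)=n_i$. By Lemma 3.3(ii), (4.1) and (4.2) hold for all small $\delta$. $\square$

We now express a circuit by a linear-quadratic problem. The positive part is represented by the familiar device of complementary variables.

**LEMMA 4.2.** *Let a circuit have the inputs $y,a,\rho$, a vector $p$ of further numbers, and possibly the number $1$. Let $\zeta(\rho,p)$ be its output at $y=\rho Y$, $a=\theta\rho$. One can compute a rational regular problem of order $q$, with $\Omega=\mathbb R\times\mathbb R_+^{r-1}$, in which $\rho=y(1)$ and $p$ are constant components of the state, and:*

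(i) *$J(z)\ge-2\zeta(\rho,p)^2$ for every feasible $z$;*

(ii) *for all $\rho\ge0$ and all $p$ there is a feasible $z(\rho,p)$ with these components, continuous in $(\rho,p)$, such that $J(z(\rho,p))=-\zeta(\rho,p)^2$.*

*The problem is homogeneous if the input $1$ is not used.*

PROOF. Start with the states $y,\dots,y^{(q-1)}$, the unconstrained control $y^{(q)}$ and the constraint $y\ge0$. Add constant states $a$ and $p$ with free values. Add constant states which end conditions make equal to $y^{(j)}(1)$, $0\le j<q$, and, if necessary, one equal to $1$.

If $f$ is a rational linear combination of states and controls, then $\int_0^tf$ is a new state $x_i$, with $\dot x_i=f$ and $x_i(0)=0$. The number $\int_0^1f$ is a further constant state, required to equal $x_i(1)$. In particular, the functions $g$ occurring in the $\psi_j$ become linear combinations of states.

Replace each term $\int g_+^2$ in (3.4) by $\int(g+v)^2$, with a new control $v\ge0$. We obtain a functional of the form (1.1) which is positive definite in the controls. It is at least $J_0$, with equality when each $v=g_-$.

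Now go through the circuit in order, treating integrals as above. At an operation $f\mapsto f_+$, introduce two controls $v,v'\ge0$, use $v$ in place of $f_+$ from then on, and add to the functional

$$\epsilon\int_0^1\{(f-v+v')^2+vv'\}\,dt. \tag{4.3}$$

The form $(v-v')^2+vv'$ is positive definite. Hence, although $f$ may contain earlier controls, we can compute a rational $\epsilon>0$ for which the integrand remains positive definite in all the controls. The term (4.3) is nonnegative and vanishes for $v=f_+$, $v'=f_-$. Moreover,

$$|v-f_+|\le\min(v,v')+|f-v+v'|\le\sqrt{vv'}+|f-v+v'|. \tag{4.4}$$

Let $J_1$ be the resulting functional, and let $\tilde\zeta$ be the constant state which represents the output. By (3.5), (4.4) and the Lipschitz continuity of the operations, we can compute a positive integer $\Lambda$ such that

$$|\tilde\zeta-\zeta(\rho,p)|^2\le\Lambda J_1(z)$$

for all feasible $z$. Put $J=2\Lambda J_1-\tilde\zeta^2$. Then (i) holds. For (ii), take $y=\rho Y$, $a=\theta\rho$ and the minimizing controls named above, so that $J_1=0$ and $\tilde\zeta=\zeta$.

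Conditions (i) and (ii) of Definition 2.1 hold by construction. Given $y,a,p$, the controls and arbitrary right sides, the end conditions determine the remaining states one after another. This gives the surjectivity in (iii). Taking $y\equiv1$ and all nonnegative controls equal to $1$ gives the rest of (iii). $\square$

**THEOREM 4.1.** *Let $q\ge3$. No algorithm decides, for a given rational, homogeneous, regular problem of order $q$ with $\Omega=\mathbb R\times\mathbb R_+^{r-1}$, whether Condition* (M) *holds at $0$. This remains true for suitable fixed dimensions of the state and the control.*

PROOF. Apply Lemmas 4.1 and 4.2 to the polynomial $D_m$ of (2.2), with $p=(\delta,s)$. The dimensions do not depend on $m$.

If $W_m\ne\emptyset$, then $\zeta(1,p)>0$ for some $p$, and $J(z(1,p))<0$. If $W_m=\emptyset$, then $\zeta(1,\cdot)\equiv0$. By homogeneity and continuity, $\zeta(\rho,\cdot)\equiv0$ for all $\rho\ge0$, so $J\ge0$ on the feasible set. By Lemma 2.1, Condition (M) holds at $0$ if and only if $W_m=\emptyset$. The assertion follows from Theorem 2.1. $\square$

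**REMARK 4.1.** By Lemma 2.1, every necessary condition which implies (M) is equivalent to (M) in these problems. Thus no sharpening of the extra term in (2.1) restores decidability.

**THEOREM 4.2.** *Let $q\ge3$. From $m\in\mathbb N$ one can compute a rational regular problem of order $q$ and a feasible pair $z_0$ with components in $\mathbb Q[t]$ such that:*

(i) *$z_0$ is minimal to every order;*

(ii) *$z_0$ is a local minimum if and only if $W_m$ is finite.*

PROOF. Take the circuit of Lemma 4.1 for $D_m$. Add the input $1$, form $t=\int_0^t1$ from it, and let the new output be

$$\zeta_1=\Big(\min\Big\{\zeta,\ 2\int_0^1(\rho-t)_+dt-s_1\Big\}\Big)_+ .$$

For $0\le\rho\le1$ this equals $(\min\{\zeta,\rho^2-s_1\})_+$. Apply Lemma 4.2 and put $z_0=z(0,0)$. Each component of $z_0$ is $0$, $1$ or $t$, and $J(z_0)=0$.

By Lemma 4.1(i) and homogeneity, $\zeta\le\rho/\lambda$ for $\rho>0$, and hence $\zeta=0$ for $\rho=0$. Suppose that $0\le\rho\le1$ and $\zeta_1>0$. Then $\rho>0$, $\zeta(1,\delta/\rho,s/\rho)>0$ and $s_1/\rho<\rho$. Lemma 4.1(i) gives a zero of $D_m$. It has $n_1\in W_m$ and $n_2=n_1^2$, so that

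$$\rho>\tfrac12\lambda^{n_1+1},\qquad\zeta_1<\lambda^{n_1^2-1}. \tag{4.5}$$

Hence $\zeta_1=O(\rho^N)$ as $\rho\downarrow0$ for every $N$, uniformly in $(\delta,s)$. Since $0\le\rho\le\|z-z_0\|$ for feasible $z$, Lemma 4.2(i) proves (i).

If $W_m$ is finite, (4.5) shows that $\zeta_1=0$ for small $\rho$. So $z_0$ is a local minimum.

If $W_m$ is infinite, take zeros of $D_m$ with $n_1\to\infty$. For each of them take $(\delta,s)$ from Lemma 4.1(ii), and put $\rho=\lambda^{n_1-1}>s_1$. Then $\zeta_1(\rho,\rho\delta,\rho s)>0$. The feasible pairs $z(\rho,\rho\delta,\rho s)$ have negative cost and converge to $z_0$. $\square$

**COROLLARY 4.1.** *Let $q\ge3$, and let $(\mathrm C_1),(\mathrm C_2),\dots$ be necessary conditions for a local minimum. Suppose that one algorithm, which may use an oracle for the halting problem, decides $(\mathrm C_N)$ from $N$, a rational regular problem of order $q$ and a feasible pair with components in $\mathbb Q[t]$. Then some such pair satisfies every $(\mathrm C_N)$ and is not a local minimum.*

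PROOF. Otherwise, searching for a violated condition in the problems of Theorem 4.2 would enumerate $\{m\mid W_m\text{ is infinite}\}$ with the oracle. This contradicts Theorem 2.1. $\square$

The oracle can find the sign of any computable real number. So the obstruction in Corollary 4.1 remains even when such numbers can be compared exactly.

**REMARK 4.2.** Undecidability of local minimality also occurs at trajectories with a nonzero multiplier. Apply Lemmas 4.1 and 4.2 to the polynomial $D(X-X')$ in $2k$ variables, and add the end condition $y(1)=1$, which preserves regularity. The pair $z(1,0)$ has $y=Y$, and by (3.7) the measure $2\Lambda\mu_Y$ is a multiplier of (1.5). By Lemma 4.1, this pair fails to be a local minimum exactly when $D(X-X')$ has zeros with all coordinates arbitrarily large. This happens exactly when $D$ has a zero in $\mathbb Z^k$, which is undecidable [15].

**EXAMPLE 4.1.** Carry out the proof of Theorem 4.2 with $D=X_2-X_1^2$ in place of $D_m$. Then $z_0$ is not a local minimum. However, by (4.5), for every $N\ge1$ it is a local minimum for the integrand $\Phi+\rho^{2N}$. Along $z_0$, this integrand has the same derivatives as $\Phi$ up to order $2N-1$. Thus $z_0$ satisfies every necessary condition which is valid for polynomial integrands and involves only finitely many derivatives of the data along the trajectory.

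## 5. State Constraints of Order One and Two

In this section $q\in\{1,2\}$. We reduce (LQ) to a function of finitely many variables which is definable in $\mathbb R^{RE}$. For this we need a uniform bound on the number of arcs of certain minimizers.

On an open interval $I_0\subset[0,1]$, consider functions $y\in W^{q,\infty}$, $\nu$ and $g$, with $g$ continuous. Put $w=y^{(q)}$ and assume, for a fixed $M\ge1$, that

$$\begin{gathered}y\ge0,\qquad(-1)^q\nu^{(q)}\text{ is a nonnegative measure carried by }\{y=0\},\\ \nu-g=\alpha w\ \text{ a.e.},\qquad M^{-1}\le\alpha(t)\le M.\end{gathered} \tag{5.1}$$

The restriction on the order enters through the following lemma.

**LEMMA 5.1.** *Assume* (5.1). *Let $a<b'<b$ be zeros of $y$ in $I_0$. Let $h\in C^q([a,b])$, and suppose that $h^{(q)}$ does not change sign. Then*

$$\int_a^b|w|\,dt\le6M^3(b-a)\,\Delta,\qquad\text{where }\Delta=\max_{[a,b]}|g-h| .$$

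PROOF. The derivatives $y^{(j)}$, $j<q$, vanish at $a$, $b'$ and $b$. Hence $w$ has integral zero over $[a,b']$ and over $[b',b]$.

If $(-1)^qh^{(q)}\ge0$, integration by parts gives $\int_a^b(\nu-h)w\le0$. Hence $\int_a^b\alpha w^2\le\Delta\int_a^b|w|$, and the Cauchy–Schwarz inequality gives the assertion.

Otherwise $f=\nu-h-\Delta$ is nonincreasing if $q=1$ and convex if $q=2$. It satisfies

$$f\le\alpha w\le f+2\Delta .$$

Thus $f\le0$ somewhere in $(a,b')$ and somewhere in $(b',b)$, so $f(b')\le0$. By reversal of time it suffices to estimate $w$ on $[b',b]$. If $q=1$, then $w\le2M\Delta$ there, and $\int|w|=2\int w_+\le4M\Delta(b-b')$.

Let $q=2$, and let $t_*$ be the last point of $[b',b]$ at which $f\le0$. On $[b',t_*]$ we have $w\le-|f|/M+2M\Delta$. Since $0\le y(t_*)=\int_{b'}^{t_*}(t_*-t)w\,dt$, we obtain

$$\int_{b'}^{t_*}(t_*-t)|f|\,dt\le M^2\Delta(t_*-b')^2 .$$

The function $|f|$ is nonnegative and concave on $[b',t_*]$, so its centroid lies in the middle third of this interval. Hence $\int_{b'}^bf_-\le3M^2\Delta(b-b')$. Finally, $\int_{b'}^b|w|=2\int_{b'}^bw_-\le2M\int_{b'}^bf_-$. $\square$

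In the next two lemmas $|\cdot|$ is the maximum norm, and $[a,t]$ denotes the interval between $a$ and $t$ in either order.

**LEMMA 5.2.** *Let $A_0$ be a $d\times d$ matrix and $L$ a matrix with $d$ columns. There are $r_0>0$ and, for each $K$, a number $K'$ with the following property. Let $\Sigma\subset\mathbb R$ be a finite set with at least $K'$ points and diameter at most $r_0$, and let $\xi:\Sigma\to\mathbb R^d$. Then there are $a\in\Sigma$ and a closed interval $I'$ such that:*

(i) *$I'$ has its ends in $\Sigma$ and contains at least $K$ points of $\Sigma$, and another point of $\Sigma$ lies strictly between $a$ and $I'$;*

(ii) *the function $f(t)=Le^{(t-a)A_0}\xi(a)$ vanishes identically, or, for a fixed index $i$ and a fixed sign,*

$$\pm f_i(t)\ge\tfrac13\max_{[a,t]}|f|\quad\text{for all }t\in I'. \tag{5.2}$$

PROOF. Divide the convex hull of $\Sigma$ into $34d^2$ equal parts, keep the points in a most populated part, and repeat. We obtain sets $\Sigma=\Sigma_0\supset\Sigma_1\supset\cdots$. Take $a$ in the last set having at least two points, and take $b_j\in\Sigma_j$ farthest from $a$. Then $|b_j-a|\ge17d^2|b_{j+1}-a|$. We keep those $b_j$, at least half of them, which lie on one side of $a$. Their number tends to infinity with $K'$.

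Suppose that $f\not\equiv0$. Let $c_j$ be the Taylor coefficients of $f$ at $a$, and put $m(r)=\max_{j<d}|c_j|r^j$. By the Cayley–Hamilton theorem, the terms of degree at least $d$ contribute at most $Cr\,m(r)$ at distance $r\le1$ from $a$. Here $C$ depends only on $A_0$. Choose $r_0\le1$ with $Cr_0\le1/4$.

Call $r$ exceptional if two nonzero terms $|c_j|r^j$, $j<d$, have a ratio in $[1/(4d),4d]$. The exceptional values are covered by fewer than $d^2$ intervals of the form $[r,16d^2r]$. Each of these contains at most one of the distances $|b_j-a|$. Hence, for large $K'$, some $K$ consecutive retained points, not including the one nearest to $a$, span an interval $I'$ with no exceptional distance.

On $I'$, one fixed term $c_j(t-a)^j$ has norm $m(|t-a|)$, and the rest of the series has norm at most $m(|t-a|)/2$. Moreover, $\max_{[a,t]}|f|\le\frac32m(|t-a|)$. Taking a largest component of $c_j$, we obtain (5.2). $\square$

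**DEFINITION 5.1.** A continuous map on $\mathbb R^d$ is *conewise linear* if there are linear forms $\ell_1,\dots,\ell_l$ such that it is linear on each *cell* $\{\pm\ell_1\ge0,\dots,\pm\ell_l\ge0\}$.

Part (i) of the next lemma is known [20]; see also [22]. We prove both parts together.

**LEMMA 5.3.** *Let $\mathcal A:\mathbb R^d\to\mathbb R^d$ and $\Gamma:\mathbb R^d\to\mathbb R$ be conewise linear with respect to the same forms. There is $N$, depending only on these data and on $M$, such that:*

(i) *every solution of $\dot\xi=\mathcal A(\xi)$ on $I_0$ consists of at most $N$ arcs, each lying in one cell;*

(ii) *if $\xi$ is Lipschitz continuous, $|\dot\xi-\mathcal A(\xi)|\le M|w|$, and* (5.1) *holds with $g=\Gamma(\xi)$, then $\{y>0\}$ has at most $N$ components.*

PROOF. On each cell fix linear maps $A_0,\Gamma_0$ representing $\mathcal A,\Gamma$. Add all the forms $\Gamma_0A_0^q$ to the list $(\ell_i)$, and use the same linear maps on the smaller cells.

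In case (ii), call the components of $\{y>0\}$ *gaps*, and call their end points in $I_0$ *marked*. Put $\omega(t)=\int_G|w|$ if $t$ lies in a gap $G$, and $\omega(t)=0$ otherwise.

In case (i), put $y=w=\omega=0$, and call $t$ marked if it has no neighbourhood on which $\xi$ stays in one cell. Between marked points each $\ell_i\xi$ is analytic and has no local change of sign, so $\xi$ stays in one cell. In both cases it suffices to bound the number of marked points.

Suppose that there is no bound. Call a set $\mathcal I$ of indices, with signs $\sigma_i$, *persistent* if there is $M'$ such that, for every $K$, some solution has an interval $I$ containing $K$ marked points on which

$$\sigma_i\ell_i\xi\ge-M'\omega\qquad(i\in\mathcal I). \tag{5.3}$$

The empty set is persistent. Take a maximal persistent set. By subdividing, we may assume that the intervals $I$ have marked ends and are as short as we wish. The constants $C$ below do not depend on $K$, on $I$ or on the solution.

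Let $L$ have the rows $\ell_i$, $i\notin\mathcal I$, with $L=0$ if there are none. The cone

$$\mathcal K=\{\xi\mid L\xi=0,\ \sigma_i\ell_i\xi\ge0\text{ for }i\in\mathcal I\}$$

lies in one cell. Let $A_0,\Gamma_0$ belong to this cell. By Hoffman's theorem [9], the distance to $\mathcal K$ is at most a constant times the violation of its defining relations. The maps $\mathcal A-A_0$ and $\Gamma-\Gamma_0$ are Lipschitz continuous and vanish on $\mathcal K$. Hence, on $I$,

$$|\dot\xi-A_0\xi|\le C(|L\xi|+\omega+|w|),\qquad|\Gamma(\xi)-\Gamma_0\xi|\le C(|L\xi|+\omega). \tag{5.4}$$

Apply Lemma 5.2 to a large finite set of marked points of $I$, obtaining $a$ and $I'$. We assume that $I'$ lies to the right of $a$; the other case is symmetric. Put

$$\bar\xi(t)=e^{(t-a)A_0}\xi(a),\qquad F(t)=\max_{[a,t]}|L\bar\xi| .$$

Let $t^-,t^+$ be the ends of the gap containing $t$, with $t^\pm=t$ if $y(t)=0$. Since $\int_a^t\omega\le\int_a^{t^+}|w|$, Gronwall's lemma and (5.4) give

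$$|\xi(t)-\bar\xi(t)|\le C\Big\{(t-a)F(t)+\int_a^{t^+}|w|\Big\}\qquad(t\in I,\ t\ge a). \tag{5.5}$$

We claim that for every zero $b\in I'$ of $y$,

$$\int_a^b|w|\le C(b-a)F(b). \tag{5.6}$$

This is trivial in case (i). In case (ii), put $\Delta'=F(b)+\int_a^b|w|$. By (5.4) and (5.5), the quantities $\omega$, $|\xi-\bar\xi|$ and $|g-\Gamma_0\bar\xi|$ are at most $C\Delta'$ on $[a,b]$. Now $(\Gamma_0\bar\xi)^{(q)}=\ell_i\bar\xi$ for some $i$. If $i\notin\mathcal I$, this function is bounded by $F(b)$ in absolute value. If $i\in\mathcal I$, we use (5.3). In either case there is a sign $\sigma$ with

$$\sigma(\Gamma_0\bar\xi)^{(q)}\ge-C\Delta'\quad\text{on }[a,b].$$

Lemma 5.1, with $h=\Gamma_0\bar\xi+\sigma C\Delta'(t-a)^q$, gives $\int_a^b|w|\le C(b-a)\Delta'$. Since $I$ is short, (5.6) follows.

If $L\bar\xi\equiv0$, then in case (ii) the estimate (5.6) gives $y=0$ on $I'$. In case (i), (5.3) and (5.5) give $\xi\in\mathcal K$ on $I'$. Either way $I'$ has no marked interior point, which is false when it contains at least three marked points.

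So (5.2) holds for some $i\notin\mathcal I$. For $t\in I'$, (5.6) with $b=t^-$ gives $\int_a^{t^+}|w|\le C|I|F(t)+\omega(t)$. By (5.5), when $I$ is short,

$$\pm\ell_i\xi(t)\ge\big(\tfrac13-C|I|\big)F(t)-C\omega(t)\ge-C\omega(t)\quad\text{on }I'.$$

The intervals $I'$ contain arbitrarily many marked points, and there are finitely many choices of the index and the sign. So $\mathcal I$ can be enlarged, a contradiction. $\square$

**THEOREM 5.1.** *Let* (LQ) *be regular of order $q\le2$.*

(i) *Every feasible pair which is minimal to every order is a local minimum.*

(ii) *There is an algorithm, using an oracle for the first-order theory of $\mathbb R^{RE}$, which decides whether a given feasible pair with components in $\mathbb Q[t]$ is a local minimum of a given rational problem of this kind. In particular, it decides Condition* (M) *at $0$ when the problem is also homogeneous.*

PROOF. We take $w=y^{(q)}$ as the new first control and write $u=(w,v)$. This preserves regularity and rationality.

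*Step 1: a family of convex problems.* For a positive integer $p$ put $Pz=(x(j/p))_{0\le j<p}$. Solutions of (1.2) satisfy

$$\|x\|_2^2\le C\big(p^{-1}|Pz|^2+p^{-2}\|u\|_2^2\big).$$

Since $\Phi\ge C^{-1}|u|^2-C|x|^2$, we can fix $p$ so that $J(z)+|Pz|^2$ is coercive for the norm $|x(0)|+\|u\|_2$. In the rational case $p$ is computable. The functional

$$J_\eta(z)=J(z)+|Pz-\eta|^2$$

is then strongly convex. It has a unique minimizer $z_\eta$ among the pairs with $u\in L_2$ satisfying (1.2)–(1.5). The map $\eta\mapsto z_\eta$ is Lipschitz continuous in the norm just named. Put $\phi(\eta)=J_\eta(z_\eta)$.

*Step 2: the optimality system.* By Definition 2.1(iii) and convex duality, there are a measure $\mu\ge0$ carried by $\{y=0\}$ and a vector $\sigma$ such that $z_\eta$ minimizes

$$J_\eta(z)-\int y\,d\mu+\sigma^*\big(G_0x(0)+G_1x(1)-\gamma\big)$$

under (1.2) and (1.4) alone. Inserting pairs near the Slater pair shows that $\mu$ and $\sigma$ are bounded for bounded $\eta$.

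Put $\nu(t)=\int_{(t,1]}(s-t)^{q-1}d\mu(s)$. Then $(-1)^q\nu^{(q)}=\mu$ on $(0,1)$, and $\int y\,d\mu$ differs from $\int\nu w\,dt$ by a linear function of $x(0)$. The above minimality is therefore equivalent to the existence of an adjoint function $\pi$ such that

$$-\dot\pi=A^*\pi+\Phi_x^*,\qquad u(t)\text{ minimizes }\Phi(x,u)+\pi^*Bu-\nu w\text{ over }\Omega, \tag{5.7}$$

with linear jump and end conditions at the points $j/p$. We call these relations, together with feasibility and the conditions on $\mu$, the optimality system. By convexity it characterizes $z_\eta$. It shows that $u$ is bounded. It also shows that $\xi=(x,\pi,1)$ is Lipschitz continuous on each interval $I_0=(j/p,(j+1)/p)$, uniformly for bounded $\eta$.

Let $H(\xi,w)$ be the minimum of $\Phi+\pi^*Bu$ over $v\in\Omega'$. The solution of a strictly convex quadratic program is continuous and piecewise linear in its linear term and the right side of its constraints. We multiply the right sides of the inequalities defining $\Omega'$ by the positive part of the last coordinate of $\xi$. Then the minimizing $v$ and the derivative $H_w$ are conewise linear in $(\xi,w)$. By strong convexity, the difference quotients of $H_w$ in $w$ lie in some interval $[M^{-1},M]$.

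By (5.7), $\nu=H_w(\xi,w)$. Put $\Gamma(\xi)=H_w(\xi,0)$, and let $\mathcal A(\xi)$ be the right side of the equations for $\xi$ when $w=0$ and $v$ is the minimizer. After enlarging $M$, the hypotheses of Lemma 5.3(ii) hold on each $I_0$.

The function $\nu$ is also Lipschitz continuous on $I_0$, uniformly for bounded $\eta$. For $q=2$ this follows from the bound on $\mu$. For $q=1$, at a zero $t\in I_0$ of $y$ we have $w(t-)\le0\le w(t+)$, and so $\nu(t-)\le\Gamma(\xi(t))\le\nu(t+)$. Since $\nu$ is nonincreasing, it is continuous at $t$ and equals $\Gamma(\xi(t))$ there. It is constant on the gaps, so it has the Lipschitz constant of $\Gamma(\xi)$.

By (5.7), the controls are uniformly Lipschitz continuous on each $I_0$. Interpolating this bound with the $L_2$-estimate of Step 1, we get

$$\|z_\eta-z_{\eta_0}\|\le C|\eta-\eta_0|^{2/3}\qquad(|\eta-\eta_0|\le1), \tag{5.8}$$

where $C$ may depend on $\eta_0$.

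*Step 3: definability of $\phi$.* By Lemma 5.3(ii), the number of gaps is bounded independently of $\eta$. On a gap in $I_0$ we have $\ddot\nu=0$, so $(\xi,\nu,\dot\nu)$ solves a conewise linear differential equation, and $u$ is a conewise linear function of it. On an interval where $y=0$ we have $\dot\xi=\mathcal A(\xi)$, and $u$ and $\nu$ are conewise linear in $\xi$.

By Lemma 5.3(i), there are an integer $N$ and a monic polynomial $\chi$, independent of $\eta$, such that $(x,u,\pi,\nu)$ consists of at most $N$ arcs annihilated by $\chi(d/dt)$. For $\chi$ we take the product of the characteristic polynomials of the finitely many linear equations which occur. It is rational if the data are.

Such piecewise exponential polynomials are described by finitely many real parameters. Their values, derivatives and jumps, and the integrals of their products, are definable in $\mathbb R^{RE}$. The optimality system is thus a first-order condition on these parameters, $\eta$, $\sigma$ and the masses of $\mu$ at $0$ and $1$. Hence $\phi$ is definable.

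For rational data, enumerate the pairs $(N,\chi)$ with $\chi$ rational. For each pair, ask the oracle whether the optimality system has a solution of this form for every $\eta$. The exponents are algebraic, so this sentence can be written down effectively. The search terminates and yields a formula defining $\phi$.

*Step 4: conclusion.* Let $z_0$ be feasible and put $\eta_0=Pz_0$. Since $J(z)\ge\phi(Pz)$ for all feasible $z$, the condition

$$\phi(\eta)\ge J(z_0)\quad\text{for all }\eta\text{ near }\eta_0 \tag{5.9}$$

implies that $z_0$ is a local minimum. A local minimum is clearly minimal to every order.

Conversely, let $z_0$ be minimal to every order. Since the feasible set is convex, $DJ(z_0)(z-z_0)\ge0$ for all feasible $z$. Hence $z_0$ minimizes the convex functional $J_{\eta_0}$ on the feasible set. That set contains $z_{\eta_0}$ by Step 2, so $z_0=z_{\eta_0}$ and $\phi(\eta_0)=J(z_0)$.

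By (5.8) and the inequality $\phi(\eta)\ge J(z_\eta)$, the nonpositive definable function

$$s\mapsto\min_{|\eta-\eta_0|\le s}\phi(\eta)-J(z_0)$$

is $O(s^N)$ for every $N$. By Theorem 2.2 it vanishes for small $s$, which is (5.9). This proves (i). It also shows that local minimality is equivalent to (5.9), which the oracle can decide. Together with Lemma 2.1, this proves (ii). $\square$

**REMARK 5.1.** The search over the number of arcs in Step 3 follows an idea used in [13] for Markov decision processes. Macintyre and Wilkie have announced that Schanuel's conjecture implies the decidability of the theory of $\mathbb R^{RE}$; see [13, Theorem 8], where it is noted that a complete proof has not been published. Granting that statement and the conjecture, the oracle can be removed from Theorem 5.1(ii). None of our theorems depends on either.

## 6. Conclusion

For regular linear-quadratic problems with one state constraint, minimality to every finite order characterizes local minima exactly when the order of the constraint is at most two. From order three on, the second-order necessary condition is undecidable, and no effective sequence of further necessary conditions is complete. The cause is that a chattering arc has infinitely many contact points, which the rest of the problem can count.

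Our examples use sign constraints on the controls and leave some initial values free. We have not settled whether these features can be avoided. Nor have we settled whether the strict second-order condition, which concerns quadratic growth, is also undecidable.
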